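# Bi-level Data Hyper-cleaning Provably Cleans: Global Convergence and Near-Optimal Recovery of Corrupted Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data hyper-cleaning learns one weight per training sample by solving a nonconvex bi-level problem. The hope is that clean samples receive weight 1 and mislabeled samples weight 0, but the general theory of bi-level algorithms only guarantees a small gradient. We prove the hoped-for conclusion for logistic models. Consider $n$ training and $m$ validation samples in $\mathbb R^p$, linearly separable clean labels, and instance-dependent label noise whose rate may exceed $1/2$. From every initialization, the weights produced by warm-started approximate implicit differentiation converge. For a small ridge parameter, the limit equals the indicator of the clean samples on all but an $\widetilde{\mathcal O}(p/m+p/n)$ fraction of the data. When $n\ge m$, this is minimax optimal up to a logarithm. The proof combines a landscape theorem, which shows that every KKT point is nearly globally optimal, with a convergence theorem for proximal bi-level iterates that escape to infinity. We also prove recovery for multi-class models. Finally, when binary validation labels are far from separable, the limiting model does not depend on the training set at all.

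## 1 Introduction

A regularized bi-level problem has the form
$$\min_x\ f(x,y^*(x))+h(x),\qquad y^*(x)=\arg\min_y g(x,y).$$
One of its best-known instances is data hyper-cleaning (Franceschi et al., 2017; Shaban et al., 2019). There, $g$ is a training loss in which sample $i$ has weight $\sigma(x_i)$, with $\sigma$ the sigmoid, and $f$ is the loss on trusted validation data.

Chen, Kailkhura and Zhou (2022) used this application to motivate their algorithm, proximal BiO-AIDm. They sought convergence of the model parameters, and weights that approach 1 on clean samples and 0 on corrupted ones. They found a decreasing potential function, showed that limit points are critical, and derived function value rates under the Kurdyka-Łojasiewicz (KŁ) inequality.

Such guarantees do not show that any data get cleaned, for three reasons. First, a small gradient says little, because the gradient is small whenever the sigmoids saturate, whichever samples are kept. Second, the analysis assumes bounded sub-level sets, whereas a weight tends to 0 or 1 only if its logit diverges. Third, a stationary point of a nonconvex problem need not be related to the true set of corrupted samples. **This paper proves that the algorithm converges and that its limit identifies the corrupted samples.**

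### 1.1 Our Contributions

Our main result is an end-to-end recovery guarantee for binary logistic hyper-cleaning (Theorem 3). From any initialization, the unregularized algorithm produces convergent weights. All but $p-1$ of the limits are exactly 0 or 1, and for small ridge all but an $\widetilde{\mathcal O}(p/m+p/n)$ fraction are correct. Over our noise class, no procedure can improve on the order $p/m$ (Proposition 2). Theorem 4 extends recovery to the multi-class cross-entropy loss, with weaker rates.

The first ingredient is a landscape theorem (Theorem 2). For arbitrary validation labels, the objective satisfies a global gradient dominance inequality, up to a statistical error. Its KKT points obey a dichotomy: either the validation loss is nearly zero and the weights select a half-space, or the model exactly minimizes the validation loss. The second case shows a limitation of the method, since the training set then has no influence on the result.

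The second ingredient is a convergence theorem with no boundedness assumption (Theorem 1). It holds for every dataset, allows nonsmooth nonconvex regularizers, and uses a fixed number of warm-started inner steps.

### 1.2 Related Work

**Bi-level Optimization Algorithms.** Ghadimi and Wang (2018) and Ji, Yang and Liang (2021) bound the cost of finding a small hypergradient. Chen, Ji and Zhang (2026) give lower bounds for that task. Our algorithm and the form of its step size condition come from Chen, Kailkhura and Zhou (2022), and Proposition 1 strengthens their potential inequality.

**Data Reweighting.** Ren et al. (2018) prove stationarity for a one-step reweighting scheme, and Zhang et al. (2025) study the training phases of such schemes. Ivanova and Ablin (2023) show that warm-started reweighting can produce very sparse weights when the weights move too fast. Xiao and Chen (2024) prove global convergence of a penalty method for least-squares hyper-cleaning with constrained logits. We know of no earlier recovery guarantee for the limit of bi-level hyper-cleaning from an arbitrary initialization.

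**Tame Geometry and Unbounded Trajectories.** Standard KŁ theory needs a cluster point (Attouch, Bolte and Svaiter, 2013). Soudry et al. (2018) discovered iterated-logarithm expansions for gradient descent on separable linear classification, and Theorem 1 has the same form. The strategy of finding a rational exponent and then renormalizing the objective goes back to Kurdyka, Mostowski and Parusiński (2000). Directional convergence and non-oscillation were recently proved for definable gradient flows (Do, Jentzen and Kuckuck, 2026; arXiv:2612.21513; arXiv:2612.33902). Those results concern exact continuous-time flows, while our iterates are discrete, proximal and inexact.

## 2 Problem Formulation and Preliminaries

Let $\ell_1,\dots,\ell_n$ be the training losses, $V$ the validation loss and $\mu>0$ the ridge parameter. For $s\in[0,1]^n$, define
$$\hat y(s)=\arg\min_y\ \frac1n\sum_{i=1}^n s_i\ell_i(y)+\frac\mu2\|y\|^2,\qquad \Psi(s)=V(\hat y(s)).$$
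Apply $\sigma$ coordinatewise and put $y^*=\hat y\circ\sigma$ and $\Phi=\Psi\circ\sigma$. We study
$$\min_{x\in\mathbb R^n}F(x):=\Phi(x)+h(x).\tag{P}$$

**Definition 1.** A set $\mathcal A\subset\mathbb R^N$ is *log-tame* if its image under the coordinatewise exponential is globally subanalytic. A map is log-tame if its graph over its domain is.

Globally subanalytic sets form an o-minimal structure (van den Dries and Miller, 1996). Hence log-tame sets are closed under Boolean operations, products and projections. Rational linear maps, constants, $\min$, $\max$, $\sigma$, and $e^{-\tau}$ on $\tau\ge0$ are log-tame. So is every bounded globally subanalytic set.

**Assumption 1.** The functions $V$ and $\ell_i$ are real analytic, and each $\ell_i$ is convex with Lipschitz gradient. The regularizer $h$ is proper, lower semicontinuous, bounded below and log-tame.

This covers logistic, cross-entropy and squared losses. It also covers the $\ell_0$, SCAD and MCP penalties, and the regularizer of Chen, Kailkhura and Zhou (2022),
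$$h_\gamma(x)=-\gamma\sum_i\min\{|x_i|,\bar a\},\qquad \gamma\ge0,\ \bar a>0 .$$

We measure stationarity in the weights, where saturation cannot hide a descent direction.

**Definition 2.** The *gap* at $s$ is $G(s)=\max_{s'\in[0,1]^n}\langle\nabla\Psi(s),s-s'\rangle$. We call $s$ a *KKT point* if $G(s)=0$.

## 3 Proximal Hyper-cleaning with AID

Define
$$\mathcal H(s,y)=\frac1n\sum_i s_i\nabla^2\ell_i(y)+\mu I,\quad v(s,y)=-\mathcal H(s,y)^{-1}\nabla V(y),\quad D_i(s,y)=\frac1n\langle\nabla\ell_i(y),v(s,y)\rangle .$$
Implicit differentiation gives $\partial_i\Psi(s)=D_i(s,\hat y(s))$. Approximate implicit differentiation (AID) evaluates this formula at an approximate lower-level solution. As in Chen, Kailkhura and Zhou (2022), the linear system is solved exactly.

**Algorithm 1 (proximal BiO-AIDm).** Choose any $x_0,y_0$. For $k=0,1,\dots$:

1. Starting from $y_k$, compute $y_{k+1}$ such that $r_k:=\|y_{k+1}-y^*(x_k)\|$ satisfies $r_k^2\le\frac18\|y_k-y^*(x_k)\|^2$.
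2. Set $\widehat\nabla_i\Phi(x_k)=\sigma'(x_{k,i})\,D_i(\sigma(x_k),y_{k+1})$.
3. Choose $x_{k+1}\in\mathrm{prox}_{\beta h}\big(x_k-\beta\widehat\nabla\Phi(x_k)\big)$.

A fixed number $\mathcal O(\sqrt\kappa\log 2\kappa)$ of Nesterov iterations suffices for step 1, where $\kappa$ is the lower-level condition number.

**Lemma 1.** Under Assumption 1, the maps $\Phi,\nabla\Phi,y^*$ are bounded, Lipschitz and log-tame. There is a constant $\Gamma$, depending on the problem and $y_0$, such that $\|\widehat\nabla\Phi(x_k)-\nabla\Phi(x_k)\|^2\le\Gamma r_k^2$.

*Proof.* By the implicit function theorem, $\hat y$ and $\Psi$ extend analytically near every point of $[0,1]^n$. Since $\sigma'=\sigma(1-\sigma)$, the first claim follows. Step 1 and induction give $\|y_k\|\le\max\{\|y_0\|,3\sup\|\hat y\|\}$. The map $D$ is Lipschitz on the product of this ball with the cube. ∎

Let $L_\Phi$ and $L_y$ be Lipschitz constants of $\nabla\Phi$ and $y^*$. Throughout, $0<\beta\le\frac12(L_\Phi+\Gamma+L_y^2)^{-1}$.

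## 4 Global Convergence of the Sample Weights

The usual sufficient decrease and relative error conditions cannot prove that the weights converge. For $F(x)=\sigma(-x_1)$ on $\mathbb R^2$, the sequence $x_k=(\log k,\sin\log k)$ satisfies both, yet its second weight oscillates. We therefore compare the next iterate with an arbitrary point.

**Proposition 1.** Let Assumption 1 hold and put $H_k=F(x_k)+r_k^2$. For all $k\ge1$ and $x\in\operatorname{dom}h$,
$$\begin{aligned}H_{k+1}&+\frac1\beta\langle x-x_k,x_{k+1}-x\rangle+\frac1{8\beta}\|x_{k+1}-x\|^2\\&\le F(x)+\frac78r_k^2+2\beta\|\nabla\Phi(x)-\nabla\Phi(x_k)\|^2+\|y^*(x)-y^*(x_k)\|^2 .\end{aligned}$$

Taking $x=x_k$ shows that $H_k$ decreases. The full inequality has a further property: it keeps its form when we subtract the leading drift from $x_k$ and pass to logarithmic time. Repeating this operation gives the next theorem, in which $\log^{\circ j}$ is the $j$-fold logarithm.

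**Theorem 1.** Under Assumption 1, every run of Algorithm 1 has the following properties.

1. There are $0\le r\le n$ and nonzero, mutually orthogonal $w_1,\dots,w_r\in\mathbb Q^n$ such that, for large $k$,
$$x_k=\sum_{j=1}^r w_j\log^{\circ j}(\beta k)+\rho_k,\qquad \sum_k\|\rho_{k+1}-\rho_k\|<\infty .$$
2. The weights $\sigma(x_k)$ converge to some $\bar s\in[0,1]^n$, and $y_k\to\hat y(\bar s)$.
3. $F(x_k)$ converges to a finite limit $F^*$, and $|F(x_k)-F^*|=\mathcal O(1/k)$.

The constant in item 3 depends on the run. Convergence also rules out saturation on the wrong side.

**Corollary 1.** If $h=h_\gamma$, then $G(\bar s)\le4n\gamma e^{\bar a}$. In particular, $\bar s$ is a KKT point when $h=0$.

## 5 Global Geometry and Recovery of the Clean Samples

It remains to understand the KKT points. The training samples are $(a_i,b_i)_{i\le n}$ and the validation samples are $(a'_j,b'_j)_{j\le m}$. Features lie in $\mathbb R^p$, and $n,m\ge p$.

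**Assumption 2.** The training pairs are i.i.d. copies of $(a,b)$, and the validation features are i.i.d. copies of $a$. There are $A,\nu>0$ such that:

1. $\mathbb P(|\langle e,a\rangle|\le t)\le At$ for all unit vectors $e$ and all $t>0$.
2. Given $a$, the label $b$ takes each possible value with probability at least $\nu$.

Item 1 holds with $A=1$ for standard Gaussian features. Item 2 holds in the usual experiment, where each label is replaced by a uniformly random one with a fixed probability. It also allows the noise to depend on $a$ and wrong labels to be the majority.

### 5.1 Two Classes

Let the labels be $\pm1$, and put $\ell(t)=\log(1+e^{-t})$ and $z_i=b_ia_i$. Take
$$\ell_i(y)=\ell(\langle y,z_i\rangle),\qquad V(y)=\frac1m\sum_j\ell(b_j'\langle y,a_j'\rangle).$$
For $\delta,\mu\in(0,1)$, define $a_{\max}=\max_i\|a_i\|$ and
$$\varepsilon_N=\frac{p\log(eN/p)+\log(1/\delta)}N,\qquad \varepsilon=\varepsilon_m+\frac{\varepsilon_n}\nu+\Big(A+\frac1\nu\Big)\mu^{1/8}.$$
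In this subsection, $C$ is an absolute constant.

**Theorem 2.** Under Assumption 2, the following holds with probability at least $1-\delta$, for all choices of validation labels. Every $s\in[0,1]^n$ satisfies
$$\Psi(s)-\min\Psi\le C\varepsilon+\frac{2(1+a_{\max}^2)}{\mu}\,G(s).\tag{1}$$
Moreover, every KKT point $s$ satisfies one of the following.

1. $\hat y(s)$ minimizes $V$ over $\mathbb R^p$.
2. $\Psi(s)\le C\varepsilon$, and there is $v\ne0$ such that $s_i=1$ when $\langle v,z_i\rangle>0$ and $s_i=0$ when $\langle v,z_i\rangle<0$. At most $p-1$ weights are fractional.

By (1) and Corollary 1, Algorithm 1 with $h=h_\gamma$ converges to a nearly global minimizer of $\Psi$ when $\gamma$ is zero or sufficiently small.

The dichotomy also has a negative consequence. If $\inf V>C\varepsilon$, only item 1 can occur. With $h=0$, the models $y_k$ then converge to the logistic regression fit of the validation set alone, however many training samples there are.

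Now suppose that the clean label is $b^\circ(a)=\operatorname{sign}\langle y^\circ,a\rangle$ for some $y^\circ\neq0$, and that $b'_j=b^\circ(a'_j)$. Let $s_i^\circ=\mathbf 1\{b_i=b^\circ(a_i)\}$ mark the clean training samples. Let $\operatorname{err}(y)$ be the probability that the model $y$ fails to predict $b^\circ(a)$, counting ties as failures.

**Theorem 3.** In this setting, under Assumption 2, the following holds with probability at least $1-\delta$. From every initialization, Algorithm 1 with $h=0$ produces weights converging to some $\bar s$. At most $p-1$ coordinates of $\bar s$ lie outside $\{0,1\}$, and
$$\frac1n\,\#\{i:\bar s_i\ne s_i^\circ\}+\operatorname{err}(\hat y(\bar s))\le C\varepsilon .$$
The same conclusions hold at every KKT point.

Thus no regularizer is needed to make almost all weights binary. At least $n-p+1$ logits diverge, so an analysis that assumes bounded iterates cannot apply.

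For fixed $A$ and $\nu$, with $n\ge m$ and $\mu\le(p/m)^8$, the error is $\widetilde{\mathcal O}(p/m)$. The following adaptation of the half-space lower bound of Long (1995) shows that this order is optimal.

**Proposition 2.** Let $m\ge p\ge2$ and $a\sim N(0,I_p)$, with all features independent, and let the training labels be independent fair coins. For every estimator $\hat s$, there is $y^\circ$ such that $\mathbb E\,\frac1n\|\hat s-s^\circ\|_1\ge\frac{p-1}{70m}$.

### 5.2 Several Classes

Let there be $K$ classes. For $y=(y^1,\dots,y^K)\in\mathbb R^{Kp}$, write $y(a)=(\langle y^c,a\rangle)_{c\le K}$ and $\pi(a)=\operatorname{softmax}(y(a))$. Both levels use the cross-entropy loss $-\log\pi_b(a)$.

The clean label $b^\circ(a)$ maximizes $y^\circ(a)$, where $y^\circ$ has pairwise distinct blocks. Validation labels are clean.

**Theorem 4.** Let Assumption 2 hold, with $\|a\|\le1$ and $\delta,\mu\in(0,1)$. There is $C=C(K,A,\nu,y^\circ)$ with the following property. If
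$$\min\{n,m\}\ge C\mu^{-2}\big(p\log(2/\mu)+\log(1/\delta)\big),$$
then, with probability at least $1-\delta$, every KKT point $s$ satisfies
$$\frac1n\|s-s^\circ\|_1+\operatorname{err}(\hat y(s))\le C\mu^{3^{-K}/8}.$$
In particular, this holds for the limit of Algorithm 1 with $h=0$, from every initialization.

This gives consistent recovery as $\mu\to0$ and the sample sizes grow. We do not claim that the exponent or the sample size is sharp.

## 6 Conclusion

For logistic models with separable clean labels, bi-level hyper-cleaning converges from every initialization and identifies almost all corrupted samples. For two classes its error is minimax optimal up to a logarithm. When binary validation labels are far from separable, it instead returns the validation-only model.

The recovery results are asymptotic in the iteration count. They require a small ridge parameter, and every label must have positive conditional probability. Bounding the identification time and finding sharp multi-class rates remain open.

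# Supplementary Materials

## A Proof of Proposition 1

Put $e=x_{k+1}-x$. Comparing $x_{k+1}$ with $x$ in the proximal subproblem gives
$$h(x_{k+1})+\langle\widehat\nabla\Phi(x_k),e\rangle+\frac1\beta\langle x-x_k,e\rangle+\frac1{2\beta}\|e\|^2\le h(x).$$
Add the inequality $\Phi(x_{k+1})\le\Phi(x)+\langle\nabla\Phi(x),e\rangle+\frac{L_\Phi}2\|e\|^2$. By Lemma 1 and Young's inequality,
$$\langle\nabla\Phi(x)-\widehat\nabla\Phi(x_k),e\rangle\le2\beta\|\nabla\Phi(x)-\nabla\Phi(x_k)\|^2+\frac{r_k^2}2+\Big(\frac1{8\beta}+\frac\Gamma2\Big)\|e\|^2 .$$
Step 1 of the algorithm also gives
$$r_{k+1}^2\le\frac38\big(r_k^2+\|y^*(x)-y^*(x_k)\|^2+L_y^2\|e\|^2\big).$$
After summing, the coefficient of $\|e\|^2$ on the left is at least $\frac3{8\beta}-\frac12(L_\Phi+\Gamma+L_y^2)\ge\frac1{8\beta}$. ∎

## B Auxiliary Lemmas for Proving Theorem 1

### B.1 Log-tame sets at infinity

We use two results of Bierstone and Milman (1988, Theorem 0.1 and Corollary 4.9).

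- A closed subanalytic set is the image of a real analytic manifold under a proper analytic map.
- An analytic function that vanishes identically on no component of a manifold becomes locally a monomial times a nonvanishing analytic function, after composition with a suitable proper surjective analytic map.

**Lemma 2.** A log-tame set is a finite union of images of maps
$$[0,\infty)^j\ni\xi\mapsto M\xi+\psi(e^{-\xi}),$$
where $M$ is an integer matrix and $\psi$ is analytic near $[0,1]^j$.

*Proof.* The image of the set under $\sigma$ is a globally subanalytic subset of $(0,1)^N$. By cell decomposition, it suffices to treat a locally closed such set $S$.

Let $\varrho$ be the distance to $\overline S\setminus S$, or $1$ if that set is empty. The graph of $\varrho$ over $\overline S$ is compact and subanalytic. It is therefore the image of a compact manifold under an analytic map $(\varphi,\tilde\varrho)$.

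The function $\Pi=\tilde\varrho\prod_l\varphi_l(1-\varphi_l)$ is nonzero exactly on $\varphi^{-1}(S)$. Discard the components where it vanishes identically, and monomialize it. The resulting compact manifold is covered by finitely many coordinate cubes $[-1,1]^{j'}$ near which $\Pi$, and hence each of its factors, is a monomial times a nonvanishing function.

Split each cube according to the signs $+,0,-$ of its coordinates. On each piece, $\Pi$ vanishes either everywhere or nowhere. On a piece of the second kind, write the nonzero coordinates as $\pm e^{-\xi_i}$. Then $\sigma^{-1}(\varphi_l)=\log\varphi_l-\log(1-\varphi_l)$ has the required form. ∎

Let $\mathcal L(\omega)$ be the smallest subspace that contains $\omega$ and is spanned by rational vectors.

**Lemma 3.** Let $\mathcal A$ be log-tame, $\Lambda$ a rational linear map, $\mathsf Y$ a linear map bounded on $\mathcal A$, and $\omega$ a vector. There are $c\in(0,\frac14]$ and $C$ with the following property. Suppose that
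$$P\in\mathcal A,\quad \tau\ge C,\quad \|\Lambda P-\tau\omega\|\le c\tau,\quad b\in\mathcal L(\omega),\quad \|b\|\le c.$$
Then some $P'\in\mathcal A$ satisfies
$$\|P'-P\|\le C\|b\|,\qquad\|\Lambda(P'-P)-b\|+\|\mathsf Y(P'-P)\|\le e^{-c\tau}\|b\|.$$

*Proof.* Write $P=M\xi+\psi(e^{-\xi})$ by Lemma 2. Boundedness of $\mathsf Y$ forces $\mathsf YM=0$. For a small constant $c_1$, let $J=\{i:\xi_i\ge c_1\tau\}$. Let $\mathcal L_J$ be the span of the columns of $\Lambda M$ indexed by $J$. Then
$$\operatorname{dist}(\omega,\mathcal L_J)\le c+\mathcal O(c_1+1/\tau).$$
Only finitely many subspaces $\mathcal L_J$ occur. For small $c<c_1$ and large $C$, it follows that $\omega\in\mathcal L_J$, and so $\mathcal L(\omega)\subset\mathcal L_J$.

Hence $b=\Lambda M\zeta$ for some $\zeta$ supported on $J$ with $\|\zeta\|=\mathcal O(\|b\|)$. For large $C$ we have $\xi+\zeta\ge0$. Its image $P'$ satisfies $P'-P=M\zeta+\mathcal O(e^{-c_1\tau}\|b\|)$, which proves both bounds. ∎

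### B.2 Descent systems

**Definition 3.** A *descent system* consists of:

- a log-tame set $\mathcal A$, points $P_k\in\mathcal A$ and numbers $R_k\ge0$;
- rational linear maps $\mathsf X$ into $\mathbb R^n$ and $\mathsf F$ into $\mathbb R$, and a linear map $\mathsf Y$ bounded on $\mathcal A$;
- times $t_k\to\infty$ with bounded increments $\Delta_k=t_{k+1}-t_k>0$;
- constants $c_0>0$ and $q\in(0,1)$.

Write $x_k=\mathsf XP_k$ and $H_k=\mathsf FP_k+R_k$. We require $\liminf\mathsf FP_k/t_k\ge0$. We also require, for all large $k$ and all $P\in\mathcal A$ with $\|P-P_k\|\le\Delta_k$,
$$\begin{aligned}H_{k+1}&+\frac{\langle\mathsf XP-x_k,\,x_{k+1}-\mathsf XP\rangle+c_0\|x_{k+1}-\mathsf XP\|^2}{\Delta_k}\\&\le\mathsf FP+qR_k+\frac{\|\mathsf Y(P-P_k)\|^2}{\Delta_k}+\frac{\Delta_k}{t_k^4}.\end{aligned}\tag{2}$$

Taking $P=P_k$ gives
$$H_{k+1}+c_0\|x_{k+1}-x_k\|^2/\Delta_k+(1-q)R_k\le H_k+\Delta_kt_k^{-4}.\tag{3}$$
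Applying Young's inequality in (2) gives
$$H_{k+1}\le\mathsf FP+qR_k+C\big(\|\mathsf X(P-P_k)\|^2+\|\mathsf Y(P-P_k)\|^2\big)/\Delta_k+\Delta_kt_k^{-4}.\tag{4}$$

**Lemma 4.** In a descent system, $H_k$ has a finite limit $H^*$, and
$$|\mathsf FP_k-H^*|+R_k=\mathcal O(1/t_k),\qquad\|x_l-x_k\|=\mathcal O\big(1+\log(t_l/t_k)\big)\quad(l\ge k).$$
If $x_k=o(\log t_k)$, then $\sum_k\|x_{k+1}-x_k\|<\infty$.

*Proof.* **The limit is finite.** For large $k$ we have $\sum_{j\ge k}\Delta_jt_j^{-4}\le t_k^{-3}$. By (3), $H_k$ converges in $[-\infty,\infty)$.

Suppose that the limit is $-\infty$. Apply Lemma 3 with $\Lambda=-\mathsf F$, $\omega=1$, $\tau=-\mathsf FP_k$ and $b=\eta\Delta_k$, for a small fixed $\eta>0$. Then (4) gives, for large $k$,
$$H_{k+1}\le H_k-\big(\eta/2-C\eta^2-t_k^{-4}\big)\Delta_k\le H_k-\eta\Delta_k/4.$$
This contradicts $\liminf\mathsf FP_k/t_k\ge0$.

Put $d_k=H_k-H^*$. Summing (3) gives
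$$c_0\sum_{j\ge k}\|x_{j+1}-x_j\|^2/\Delta_j+(1-q)R_k\le d_k+t_k^{-3}.\tag{5}$$
Consequently, if $d_k\le B$ and $B\ge t_k^{-3}$, then both $R_k$ and $|\mathsf FP_k-H^*|$ are at most $UB$, where $U=3/(1-q)$. Introduce the log-tame set
$$\mathcal A^+=\{(P,\tau,\chi):P\in\mathcal A,\ \tau\ge0,\ |\chi|\le U,\ \mathsf FP-H^*=\chi e^{-\tau}\}.\tag{6}$$

**The rate.** We prove by induction that $d_k\le B_k:=B(t_l/t_k)^\alpha$ for $k\ge l$, where $l$ is large. We apply Lemma 3 to $\mathcal A^+$ with the bounded map $(\mathsf Y,\chi)$, in two cases.

(i) In general, take $\Lambda=\tau$, $\omega=1$, $\alpha=1$ and a small constant $B$.

(ii) If $x_k=o(\log t_k)$, take $\Lambda=(\tau,\mathsf X)$, $\omega=(1,0)$ and $\alpha=1+c$. Set $B=C_1/t_l$, where $C_1\ge1$ and $d_k\le C_1/t_k$ by case (i). Here $t_k^{-\alpha}\le B_k\le C_1/t_k$.

In both cases $d_l\le B_l$ and $B_k\ge t_k^{-2}$. Suppose that $d_k\le B_k$. Then
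$$\big(P_k,\,-\log B_k,\,(\mathsf FP_k-H^*)/B_k\big)\in\mathcal A^+,$$
and Lemma 3 applies at this point with $b=\eta\omega$, where $\eta=8\Delta_k/t_k$. It yields $P'\in\mathcal A$ with $\|P'-P_k\|\le C\eta\le\Delta_k$ and
$$\mathsf FP'-H^*=(1-\eta)(\mathsf FP_k-H^*)+\mathcal O\big((B_k^c+\eta)\eta B_k\big).$$
The increments of $\mathsf X$ and $\mathsf Y$ are $\mathcal O(\lambda_k\eta)$, where $\lambda_k=1$ in (i) and $\lambda_k=B_k^c$ in (ii). Since $q\le1-\eta$, inequality (4) gives
$$d_{k+1}\le(1-3\eta/4)B_k+C\lambda_k^2\eta/t_k+\eta t_k^{-3}/8 .$$
The ratio $t_kB_k/\lambda_k^2$ equals $Bt_l$ in (i), and is at least $t_k^{1-(1+c)(1-2c)}$ in (ii). Both are large when $l$ is large. Thus
$$d_{k+1}\le(1-\eta/4)B_k=(1-2\Delta_k/t_k)B_k\le B_{k+1}.$$

**The length.** By (5) and Cauchy-Schwarz, the steps with $t_j\in[2^i,2^{i+1})$ have total length $\mathcal O(2^{i(1-\alpha)/2})$. Summing over $i$ proves the remaining claims. ∎

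### B.3 Passing to logarithmic time

Put
$$\tau_k=\log t_k,\quad\Delta_k^+=\tau_{k+1}-\tau_k,\quad\chi_k=t_k(\mathsf FP_k-H^*),\quad R_k^+=t_kR_k .$$
By Lemma 4, $\chi_k$ and $R_k^+$ are bounded. Enlarge $U$ in (6) so that $Q_k=(P_k,\tau_k,\chi_k)\in\mathcal A^+$. For $w\in\mathbb R^n$ and $Q=(P,\tau,\chi)$, define
$$\mathsf X_wQ=\mathsf XP-\tau w,\qquad\mathsf F_wQ=\chi+\langle w,\mathsf X_wQ\rangle,\qquad \mathsf YQ=\mathsf YP .$$

**Lemma 5.** Every $\bar w\in\mathbb R^n$ has a neighborhood $\mathcal N$ with the following property. Fix $w$ with $(1,w)\in\mathcal L(1,\bar w)$. Then (2) holds for the data
$$\big(\mathcal A^+,Q_k,R_k^+,\mathsf X_w,\mathsf F_w,\mathsf Y,\tau_k,c_0/2,(1+q)/2\big)$$
at all large $k$ for which $x_k/\tau_k\in\mathcal N$.

*Proof.* Take $c$ from Lemma 3 for $\mathcal A^+$, $\Lambda=(\tau,\mathsf X)$, $\omega=(1,\bar w)$ and the bounded map $(\mathsf Y,\chi)$. Let $\mathcal N$ be the ball of radius $c/2$ about $\bar w$, and put $\vartheta=t_k^{-c}$.

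Let $Q=(P,\tau,\chi)\in\mathcal A^+$ satisfy $\|Q-Q_k\|\le\Delta_k^+$. Apply Lemma 3 at $Q$ with $b=(\tau_{k+1}-\tau)(1,w)$. We obtain $(P',\tau',\chi')\in\mathcal A^+$ with $\|P'-P_k\|=\mathcal O(\Delta_k^+)$, which is at most $\Delta_k$ for large $k$.

Write $e=\mathsf X_w(Q-Q_k)$ and $e'=\mathsf X_w(Q_{k+1}-Q)$, so that $e=\mathcal O(\Delta_k^+)$. Up to errors $\mathcal O(\vartheta\Delta_k^+)$,
$$\tau'=\tau_{k+1},\quad\chi'=\chi,\quad\mathsf YP'=\mathsf YP,\quad\mathsf XP'-x_k=e+\Delta_k^+w,\quad x_{k+1}-\mathsf XP'=e'.$$
Apply (2) at $P'$, subtract $H^*$ and multiply by $t_{k+1}$. We have
$$t_{k+1}/\Delta_k=(1+\mathcal O(\vartheta))/\Delta_k^+,\qquad t_{k+1}(\mathsf FP'-H^*)=\chi+\mathcal O(\vartheta\Delta_k^+).$$
Therefore
$$\begin{aligned}\chi_{k+1}+R_{k+1}^+&+\langle w,e'\rangle+\frac{\langle e,e'\rangle+(c_0-\mathcal O(\vartheta))\|e'\|^2}{\Delta_k^+}\\&\le\chi+q\frac{t_{k+1}}{t_k}R_k^++\frac{\|\mathsf Y(Q-Q_k)\|^2}{\Delta_k^+}+\mathcal O(\vartheta\Delta_k^+).\end{aligned}$$
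Add $\langle w,\mathsf X_wQ\rangle$ to both sides, and use $\vartheta=o(\tau_k^{-4})$. ∎

**Lemma 6.** In a descent system, $x_k/\tau_k$ converges to a rational vector.

*Proof.* Let $k_j$ be the first index with $\tau_{k_j}\ge j^2$. Define
$$W_j=\frac{x_{k_j}}{\tau_{k_j}},\qquad v_j=\frac{x_{k_{j+1}}-x_{k_j}}{\tau_{k_{j+1}}-\tau_{k_j}},\qquad\theta_j=1-\frac{\tau_{k_j}}{\tau_{k_{j+1}}}\sim\frac2j .$$
Then $W_{j+1}=W_j+\theta_j(v_j-W_j)$. By Lemma 4, $W_j$ and $v_j$ are bounded, and $x_k/\tau_k=W_j+o(1)$ for $k_j\le k\le k_{j+1}$.

Fix $\bar w\notin\mathbb Q^n$ and $w$ with $(1,w)\in\mathcal L(1,\bar w)$. If $j$ is large and $W_j$ is near $\bar w$, Lemma 5 applies throughout the $j$-th block. Sum the resulting inequality (3) over the block, apply Cauchy-Schwarz, and divide by $\tau_{k_{j+1}}-\tau_{k_j}$. Since $\chi_k+R_k^+$ is bounded,
$$\langle w,v_j-w\rangle+\frac{c_0}2\|v_j-w\|^2\le o(1).\tag{7}$$

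The admissible $w$ form a rational affine subspace. Its point $w_0$ of least norm is rational, so $w_0\ne\bar w$. Also $\langle w_0,\bar w-w_0\rangle=0$. Hence (7) with $w=w_0$ keeps $v_j$ a fixed distance from $\bar w$. Then (7) with $w=\bar w$ bounds $\langle\bar w,v_j-\bar w\rangle$ above by a negative constant. Thus there is $\eta>0$ such that, for large $j$,
$$\|W_j-\bar w\|\le\eta\quad\Longrightarrow\quad\|W_{j+1}\|^2\le\|W_j\|^2-\eta\theta_j.\tag{8}$$

Suppose that $\|W_j\|^2$ does not converge. Then it crosses some irrational level upward infinitely often. A cluster point of these crossings has irrational squared norm, so it lies outside $\mathbb Q^n$. This contradicts (8). Hence $\|W_j\|^2$ converges.

Next, suppose that some cluster point $\bar w$ lies outside $\mathbb Q^n$. We have $\|W_{j+1}-W_j\|=\mathcal O(\theta_j)$ and $\sum\theta_j=\infty$. By (8), each late visit within $\eta/2$ of $\bar w$ is followed by a fixed decrease of $\|W_j\|^2$. This contradicts its convergence.

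The cluster set is therefore contained in $\mathbb Q^n$. It is connected, because $W_j$ is bounded and its increments vanish. So it is a single point. ∎

## C Proof of Theorem 1

Let $\mathcal A=\{(x,F(x),\nabla\Phi(x),y^*(x)):x\in\operatorname{dom}h\}$, and let $P_k$ be its point over $x_k$. By Lemma 1 and Proposition 1, this is a descent system with
$$t_k=\beta k,\quad R_k=r_k^2,\quad c_0=\tfrac18,\quad q=\tfrac78,\quad\mathsf Y=(\sqrt2\,\beta\nabla\Phi,\sqrt\beta\,y^*).$$
Lemma 4 gives item 3 and $r_k\to0$.

Let $w_1$ be the limit in Lemma 6. If $w_1=0$, Lemma 4 gives item 1 with $r=0$.

Otherwise, apply Lemma 5 with $w=\bar w=w_1$. The resulting data form a new descent system, because $w_1$ is rational and $\mathsf F_{w_1}Q_k=o(\tau_k)$. Its times are $\log t_k$ and its iterates are $x_k^{(1)}=x_k-w_1\log t_k$. By Lemma 4, $\mathsf F_{w_1}Q_k$ is bounded, so $\langle w_1,x_k^{(1)}\rangle$ is bounded.

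Repeat the construction. After $j$ rounds we have a descent system with times $\log^{\circ j}t_k$ and iterates
$$x_k^{(j)}=x_k-\sum_{i\le j}w_i\log^{\circ i}t_k,$$
and $\langle w_i,x_k^{(j)}\rangle$ is bounded for all $i\le j$. The next limit $w_{j+1}=\lim x_k^{(j)}/\log^{\circ(j+1)}t_k$ is therefore orthogonal to $w_1,\dots,w_j$. This also preserves the boundedness property in the next round.

By orthogonality, $w_{r+1}=0$ for some $r\le n$. Lemma 4 then shows that $\rho_k=x_k^{(r)}$ has finite length, which proves item 1.

Item 1 implies that every coordinate of $x_k$ converges in $[-\infty,\infty]$. Item 2 follows from continuity of $\hat y$ and $r_k\to0$. ∎

## D Proof of Corollary 1

By Theorem 1, $D_i(\sigma(x_k),y_{k+1})\to\partial_i\Psi(\bar s)$. The proximal map of $\beta h_\gamma$ moves each coordinate by at most $\beta\gamma$, and it fixes coordinates of absolute value at least $\bar a$.

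If $x_{k,i}\to-\infty$, then $\partial_i\Psi(\bar s)\ge0$, since otherwise $x_{k,i}$ would eventually increase. The case $x_{k,i}\to+\infty$ is symmetric. If the limit is finite with absolute value above $\bar a$, then $\partial_i\Psi(\bar s)=0$. None of these coordinates contributes to $G(\bar s)$.

For each remaining coordinate, passing to the limit in the update gives $|\partial_i\Psi(\bar s)|\le\gamma/\sigma'(\bar a)\le4\gamma e^{\bar a}$. ∎

## E Proof of Theorem 2

Subscripts "tr" and "val" denote averages over the two samples. We use the relative Vapnik-Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) in the following form. Consider the sets defined by Boolean formulas in a bounded number of affine inequalities. This class has VC dimension $\mathcal O(p)$. For $N\ge p$ i.i.d. samples, with probability at least $1-\delta/6$, all such sets $S$ satisfy
$$\mathbb P(S)\le2\mathbb P_N(S)+C\varepsilon_N,\qquad\mathbb P_N(S)\le2\mathbb P(S)+C\varepsilon_N.\tag{9}$$
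Assume (9) for the samples $(z_i)$, $(a_i)$ and $(a'_j)$. By Assumption 2, hyperplanes through the origin have probability zero. So, almost surely, any $p$ training features are linearly independent.

**Deterministic estimates.** Fix $s$. Write $y=\hat y(s)$, $v=v(s,y)$, $\mathcal H=\mathcal H(s,y)$ and $G=G(s)$. Put $M_i=\langle y,z_i\rangle$ and $u_i=\sigma(-M_i)\langle v,z_i\rangle$. Then $\partial_i\Psi(s)=-u_i/n$, so
$$G=\mathbb E_{\rm tr}[u_+-su]=\mathbb E_{\rm tr}[(1-s)u_++su_-].\tag{10}$$
Lower-level optimality reads $\mu y=\mathbb E_{\rm tr}[s\,\sigma(-M)z]$. Its inner product with $y$ gives $\|y\|\le\mu^{-1/2}$, since $t\sigma(-t)\le1$. Its inner product with $v$ gives $\mu\langle v,y\rangle=\mathbb E_{\rm tr}[su]$. Hence
$$\mathbb E_{\rm tr}[u_+]\le\sqrt\mu\,\|v\|+G.\tag{11}$$
The key identity uses $\ell''(t)=\sigma(t)\sigma(-t)$:
$$-\langle y,\nabla V(y)\rangle=\langle y,\mathcal Hv\rangle=\mathbb E_{\rm tr}\big[su\,(1+M\sigma(M))\big].$$
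The factor $1+M\sigma(M)$ lies in $[0,1+a_{\max}/\sqrt\mu]$. By (10), it follows that $\langle y,\nabla V(y)\rangle\le(1+a_{\max}/\sqrt\mu)G$.

The function $\ell(t)-t\ell'(t)$ is even and at most $2e^{-|t|/2}$. Therefore, whatever the validation labels,
$$V(y)\le2\,\mathbb E_{\rm val}\big[e^{-|\langle y,a\rangle|/2}\big]+(1+a_{\max}/\sqrt\mu)\,G.\tag{12}$$

**Case I: $G\ge\sqrt\mu\|v\|$.** Here $\|\nabla V(y)\|=\|\mathcal Hv\|\le(1+a_{\max}^2)G/\sqrt\mu$. The function $V$ is convex, and the range of $\hat y$ has diameter at most $2/\sqrt\mu$. This gives (1). If $G=0$, then $\nabla V(y)=0$, which is item 1.

**Case II: $G<\sqrt\mu\|v\|$.** Put $\hat v=v/\|v\|$ and $\lambda=\frac14\log(1/\mu)$. Define
$$S_1=\{z:\langle y,z\rangle\le\lambda,\ \langle\hat v,z\rangle>\mu^{1/8}\},\qquad S_2=\{a:\operatorname{sign}(\langle v,a\rangle)\langle y,a\rangle\le\lambda\}.$$
For $z_i\in S_1$ we have $u_i\ge\frac12\mu^{3/8}\|v\|$. So (11) gives $\mathbb P_{\rm tr}(S_1)\le4\mu^{1/8}$.

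If $a\in S_2$, $|\langle\hat v,a\rangle|>\mu^{1/8}$ and $b=\operatorname{sign}\langle v,a\rangle$, then $ba\in S_1$. Assumption 2 and (9) now give
$$\mathbb P(S_2)\le A\mu^{1/8}+\mathbb P(S_1)/\nu\le C\varepsilon.\tag{13}$$
The slab $\{|\langle y,a\rangle|\le\lambda\}$ lies in $S_2$, so its validation frequency is at most $C\varepsilon$. Outside the slab, $e^{-|\langle y,a\rangle|/2}\le\mu^{1/8}$. Thus (12) gives
$$\Psi(s)\le C\varepsilon+(1+a_{\max}/\sqrt\mu)\,G.$$
This implies (1), because $\Psi\ge0$.

If $G=0$, then (10) determines $s_i$ whenever $\langle v,z_i\rangle\ne0$. At most $p-1$ samples lie in $v^\perp$. This is item 2. ∎

## F Proof of Theorem 3

By Theorem 1 and Corollary 1, it suffices to consider a KKT point $s$, on the event used in Appendix E. The validation labels are clean, so $\langle y^\circ,\nabla V(y)\rangle<0$ for every $y$. Hence Case II applies, and $V(y)\le C\varepsilon$ at $y=\hat y(s)$.

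Each validation error costs at least $\log2$. By (9), $\operatorname{err}(y)\le C\varepsilon$.

Outside $S_2$, the numbers $\langle v,a\rangle$ and $\langle y,a\rangle$ have the same nonzero sign. By (13), the set $\{a:b^\circ(a)\langle v,a\rangle\le0\}$ thus has probability at most $C\varepsilon$. By (9), it contains at most $C\varepsilon n$ training features.

For every other training sample, $\langle v,z_i\rangle$ has the sign of $b_ib^\circ(a_i)$. Therefore $s_i=s_i^\circ$. ∎

## G Proof of Proposition 2

Draw $y^\circ$ uniformly from the sphere. The validation features divide the sphere into at most $N_0=2(em/(p-1))^{p-1}$ cells (Cover, 1965). The training data are independent of $y^\circ$. Given all the data, $y^\circ$ is therefore uniform on one cell.

Let $y'$ be a conditionally independent copy of $y^\circ$, and let $s'$ be its clean-sample indicator. The triangle inequality gives
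$$\mathbb E|\hat s_i-s_i^\circ|\ge\tfrac12\,\mathbb E|s_i^\circ-s_i'|=\frac{\mathbb E\angle(y^\circ,y')}{2\pi}.$$
A cap of angular radius $\alpha\le\pi/2$ has normalized measure at most $\alpha^{p-1}/2$. Summing over cells gives $\mathbb P(\angle(y^\circ,y')\le\alpha)\le N_0\alpha^{p-1}/2$.

For $\alpha=(p-1)/(2em)$, this probability is at most $1/2$. The average risk is thus at least $\alpha/(4\pi)\ge(p-1)/(70m)$. ∎

## H Proof of Theorem 4

Constants may depend on $K,A,\nu,y^\circ$. Comparing the lower-level objective with its value at zero gives $\|\hat y(s)\|\le C\mu^{-1/2}$. For a model $y$ with probabilities $\pi$, and for $\phi\in\mathbb R^{Kp}$, define
$$u_\phi(a,b)=\phi_b(a)-\sum_c\pi_c(a)\phi_c(a),\qquad U_\phi(a)=\max_bu_\phi(a,b)\ge0 .$$
Note that $u_\phi(a_i,b_i)=-\langle\phi,\nabla\ell_i(y)\rangle$.

For unit $\phi$, these functions are bounded and Lipschitz in $(\phi,y)$ with absolute constants. Apply Hoeffding's inequality on a net whose mesh is a small multiple of $\mu$. With probability at least $1-\delta/2$, the averages $\mathbb E_{\rm tr}U_\phi$, $\mathbb E_{\rm val}U_\phi$ and $\mathbb E_{\rm tr}(u_\phi)_+$ are within $\mu\|\phi\|$ of their expectations, for all $\phi$ and all $\|y\|\le C\mu^{-1/2}$. We also assume (9) for the training pairs. The sample size condition gives $\varepsilon_n\le C\mu$.

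Fix a KKT point $s$, with $y=\hat y(s)$ and $v=v(s,y)$. Lower-level optimality gives
$$\mu\langle\phi,y\rangle=\mathbb E_{\rm tr}[su_\phi]\quad\text{for all }\phi.\tag{14}$$

**Step 1: $\mu\|y\|^2\le C\epsilon$, where $\epsilon=\mu^{3^{-K}/4}$.** For $j=0,\dots,K$, put $T_j=\epsilon^{-3^j}$, and join classes $c,c'$ when $\|y^c-y^{c'}\|\le T_j$. Two consecutive graphs have the same components. Call their thresholds $T$ and $T^3$, so that $1/\epsilon\le T\le\mu^{-1/4}$.

Choose one representative in each component. Let $\tilde y$ replace each block of $y$ by the block of its representative. Blocks move by at most $KT$, and distinct blocks of $\tilde y$ are more than $T^3$ apart.

Since $U_y\le\log K$, we have $U_{\tilde y}\le CT$ everywhere. Consider the slabs $|\langle\tilde y^c-\tilde y^{c'},a\rangle|\le4KT$ for distinct blocks. By Assumption 2 and (9), their total training frequency is at most $C/T^2$.

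Outside these slabs, a class whose $\tilde y$-score is below the maximum by $g>0$ has $g>4KT$ and $\pi_c\le e^{-g/2}$. So $U_{\tilde y}\le C/T$ there. By (14),
$$\mu\|y\|^2\le\mathbb E_{\rm tr}U_{\tilde y}+\mu\|y-\tilde y\|\|y\|\le C/T+C\sqrt\mu\,T\le C\epsilon .$$

**Step 2: the model is accurate.** Assumption 2 gives $\mathbb E(u_v)_+\ge\nu\,\mathbb EU_v$. The KKT conditions and (14) give $\mathbb E_{\rm tr}(u_v)_+=\mu\langle v,y\rangle$. Therefore
$$\mathbb E_{\rm tr}U_v+\mathbb E_{\rm val}U_v\le C\mu\|v\|(1+\|y\|).$$
Also $\mu\|v\|^2\le\langle v,\mathcal Hv\rangle=\mathbb E_{\rm val}u_v\le\mathbb E_{\rm val}U_v$. Hence $\|v\|\le C(1+\|y\|)$.

Subtracting the largest entry from $v(a)$ shows that $|\operatorname{Cov}_\pi(y^\circ(a),v(a))|\le CU_v(a)$. Since the validation labels are clean,
$$\mathbb E_{\rm val}U_{y^\circ}=\langle y^\circ,\mathcal Hv\rangle=\mathbb E_{\rm tr}\big[s\operatorname{Cov}_\pi(y^\circ(a),v(a))\big]+\mu\langle y^\circ,v\rangle\le C\mu(1+\|y\|)^2\le C\epsilon .$$
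By the uniform deviation bound, $\mathbb EU_{y^\circ}$ and $\mathbb E_{\rm tr}U_{y^\circ}$ are also at most $C\epsilon$.

Let $g^\circ(a)$ be the difference between the two largest entries of $y^\circ(a)$. The event $g^\circ\le\sqrt\epsilon$ has probability and training frequency at most $C\sqrt\epsilon$. Whenever $y$ errs, $U_{y^\circ}\ge g^\circ/2$. Markov's inequality gives $\operatorname{err}(y)\le C\sqrt\epsilon$.

**Step 3: corrupted samples have little weight.** The function $U_{y^\circ}-u_{y^\circ}$ is nonnegative, and it is at least $g^\circ$ on corrupted samples. By (14),
$$\mathbb E_{\rm tr}[s(U_{y^\circ}-u_{y^\circ})]\le C\epsilon+C\sqrt\mu\le C\epsilon.$$
Hence $\mathbb E_{\rm tr}[s(1-s^\circ)]\le C\sqrt\epsilon$.

**Step 4: clean samples are kept.** The blocks of $v$ are not all equal. Otherwise $u_v=0$, so the inequality $\mu\|v\|^2\le\mathbb E_{\rm val}u_v$ would give $v=0$. This would contradict $\langle y^\circ,\mathcal Hv\rangle=\mathbb E_{\rm val}U_{y^\circ}>0$. Thus the entries of $v(a)$ are not all equal, for almost every $a$.

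For such $a$, let $b_v(a)$ be the first maximizer of $v(a)$. A sample with label $b_v(a)$ has $u_v>0$, and so has weight 1. By Step 3, the event $\{b=b_v(a)\ne b^\circ(a)\}$ has training frequency at most $C\sqrt\epsilon$.

By (9) and Assumption 2, the set where $b_v$ is undefined or differs from $b^\circ$ has probability at most $C\sqrt\epsilon$. Its training frequency is also at most $C\sqrt\epsilon$. Every clean sample outside this set has weight 1.

Together with Step 3, this gives $\frac1n\|s-s^\circ\|_1\le C\sqrt\epsilon$. The statement about Algorithm 1 follows from Theorem 1 and Corollary 1. ∎
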